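\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Je}{J_{\mathrm e}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{A short proof of limited-budget output consensus criteria for descriptor multiagent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the two limited-budget output consensus criteria of Xi, Wang, Yang and Yang, with one necessary correction, for descriptor agents whose topology switches within a finite set of undirected graphs. Firstly, their matrix conditions are turned into one dissipation inequality. It yields regularity and impulse-freeness of the observable closed loop, the energy bound and, for connected topologies, output consensus. Then, under one of their additional stability inequalities, jointly connected topologies are handled by a limit point of minimal rank, without Barbalat's lemma, detectability or a dwell time. The correction is a factor $\lmin^{-1}$ that occurs in the original proof but not in the printed statements, where $\lmin$ is the least nonzero Laplacian eigenvalue. Both criteria are proved with this factor restored, and also as printed when $\lmin\ge1$. When $\lmin<1$, the printed connected criterion holds with the budget enlarged by the sharp factor $\lmin^{-2}$, and the printed jointly connected criterion holds with one gain rescaled. Finally, two examples show that the printed statements fail without these changes.
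\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsensus} protocols use information from neighbors to bring a group of agents into agreement. The difficulty of proving that a protocol works depends on the communication topology, on the agent dynamics and on the cost that is allowed.

Switching topologies may be connected at all times or only jointly connected. In the second case the natural Lyapunov function need not decrease strictly. Single integrators with reciprocal interactions are nevertheless well understood, even with no bound on the time needed to connect the network \cite{moreau,ht}. For higher-order linear agents, Ni and Cheng \cite{ni} and Su and Huang \cite{su} used arguments of Barbalat type. Lee {\it et al}.\ \cite{lee} developed an invariance principle that needs no dwell time. Yang {\it et al}.\ \cite{yang} treated non-expansive agents with full state coupling, and Goebel and Sanfelice \cite{gs} treated switched gradient flows in which every mode is active for infinite total time.

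Agents may be normal or descriptor systems. Descriptor agents obey algebraic constraints, so one must also exclude impulses and control the static modes, which the Lyapunov function does not measure \cite{dai,mas}. Their consensus under dynamic compensators and a fixed topology was studied in \cite{yl}.

A cost budget prescribed in advance was considered for normal agents in \cite{xi18}. Xi, Wang, Yang and Yang \cite{xi} gave budget criteria for the output consensus of descriptor agents, one for switching connected topologies \cite[Theorem~2]{xi} and one for jointly connected topologies \cite[Theorem~3]{xi}. Theirs is the only proof we know. After two changes of coordinates, it addresses three tasks separately: (i) excluding impulses, by applying a rank test and a generalized Lyapunov theorem to three families of matrix pairs; (ii) bounding the energy; (iii) proving convergence under joint connectivity, by the Cauchy criterion, Barbalat's lemma and detectability.

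The present paper obtains (i) and (ii) from a single inequality, after which the connected case takes three lines. Task (iii) is settled by choosing a limit point of minimal rank. No stability theorem for descriptor or switched systems is invoked. The gains, the error variable and the two quadratic forms in the Lyapunov function come from \cite{xi}. Excluding impulses by restricting a Lyapunov inequality to the static modes is a standard device \cite{mas}. The limit point argument adapts ideas of Elsner, Koltracht and Neumann \cite{ekn} and of \cite[Theorem~3.1]{gs}. Those works follow the distance to an equilibrium, which is not monotone for oscillating agents. We follow the distance to a subspace instead, using the fact, exploited in \cite{moreau,yang}, that an isolated group of agents does not expand. One scalar parameter lets the same proof cover both the conditions printed in \cite{xi} and the slightly different ones used in its proof; see Remark~\ref{rem:alpha}.

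\section{Problem description}
Consider $N\ge2$ identical agents
\begin{equation}\label{eq:agent}
E\dot x_m=Ax_m+Bu_m,\qquad y_m=Cx_m,
\end{equation}
where $m=1,\dots,N$ and $E\in\mathbb R^{n\times n}$ may be singular.

\begin{df}
A pair $(E,A)$ is {\it regular and impulse-free} if $\det(sE-A)$ is a nonzero polynomial of degree $\rank E$.
\end{df}

The next lemma is classical \cite{dai}. Its proof is included for completeness.

\begin{lem}\label{lem:index}
The following are equivalent:
\begin{itemize}
\item[(a)] $(E,A)$ is regular and impulse-free;
\item[(b)] $\rank\left[\begin{smallmatrix}E&0\\A&E\end{smallmatrix}\right]=n+\rank E$;
\item[(c)] $Ex=0$ and $Ax\in\operatorname{im}E$ imply $x=0$.
\end{itemize}
\end{lem}

{\it Proof}: Change bases on both sides so that $E=\operatorname{diag}(I_r,0)$, and partition $A$ accordingly. The polynomial in (a) has degree at most $r$, and its coefficient of $s^r$ is $\pm\det A_{22}$. The rank in (b) is $2r+\rank A_{22}$. The vectors in (c) are the $(0,x_2)$ with $A_{22}x_2=0$. So each statement says that $A_{22}$ is invertible. $\blacksquare$

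For such a pair, the static components are thus linear functions of the dynamic ones, and the latter solve an ordinary differential equation. As usual, the dynamic components are continuous and take the given initial values. The static ones may jump at $t=0$ and at switching instants.

The topology switches within a finite set of undirected graphs with weights $w_{mj}\ge0$, finitely often in bounded time. Let $L=L(t)$ be the active Laplacian matrix. Let $\lmin$ and $\lmax$ be the least and greatest nonzero Laplacian eigenvalues over the whole set.

As in \cite{xi}, take the coordinates of the observable decomposition. In them, $E$ and $A$ are block lower triangular with leading $h\times h$ blocks $E_o$ and $A_o$, and $C=[C_o,0]$. Let $B_o$ and $x_{om}$ consist of the first $h$ rows of $B$ and $x_m$. The protocol and its energy are
\begin{equation}\label{eq:protocol}
\left\{\begin{aligned}
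E_o\dot z_m&=(A_o+B_oK_u)z_m\\
&\quad+K_z\sum\nolimits_j w_{mj}\big(y_j-y_m-C_o(z_j-z_m)\big),\\
u_m&=K_uz_m,\qquad z_m(0)=0,\\
\Je&=\sum\nolimits_m\int_0^\infty u_m^TMu_m\,\mathrm dt,
\end{aligned}\right.
\end{equation}
where $M=M^T>0$. With the $h\times N$ matrices $X=[x_{o1},\dots,x_{oN}]$ and $Z=[z_1,\dots,z_N]$, the observable closed loop reads
\begin{equation}\label{eq:loop}
\left\{\begin{aligned}
E_o\dot X&=A_oX+B_oK_uZ,\\
E_o\dot Z&=(A_o+B_oK_u)Z+K_zC_o(Z-X)L.
\end{aligned}\right.
\end{equation}

Write $\ip{G}{H}=\operatorname{tr}(G^TH)$ and $\|G\|^2=\ip GG$. Let $\Pi=I_N-N^{-1}\mathbf 1\mathbf 1^T$, so that $\Pi L=L\Pi=L$. The columns of $C_oX\Pi$ are $y_m-\bar y$, where $\bar y$ is the average output. As in \cite{xi}, the initial outputs are assumed to disagree:
\[
d=\|C_oX(0)\Pi\|^2=\sum\nolimits_m\|y_m(0)-\bar y(0)\|^2>0 .
\]

\begin{df}
Given $\Je^*>0$, system \eqref{eq:agent} is {\it limited-budget output consensualizable} by protocol \eqref{eq:protocol} if there are gains $K_u,K_z$ for which \eqref{eq:loop} is regular and impulse-free for every topology, $\Je\le\Je^*$, and $y_m(t)-c_o(t)\to0$ for all $m$ and some {\it output consensus function} $c_o$.
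\end{df}

Regularity is required of the observable closed loop, as in the proof in \cite{xi}. The unobservable part is discussed in Remark~\ref{rem:unobs}.

\section{Problem transformation}
This section proves everything except convergence, which it reduces to a statement about one sequence of times. For invertible $R_x,R_z\in\mathbb R^{h\times h}$, put
\begin{gather*}
S=R_x^TA_o+A_o^TR_x,\\
\Theta_{11}=A_oR_z+R_z^TA_o^T-B_oB_o^T,\\
\Theta(\nu)=\begin{bmatrix}
\Theta_{11}&-\frac{\nu}{2}R_x^{-T}C_o^TC_o&\frac12B_oM\\
{*}&S-C_o^TC_o&0\\
{*}&{*}&-M
\end{bmatrix}.
\end{gather*}
The conditions of \cite{xi}, written with a parameter $\alpha>0$, are
\begin{align*}
\text{(I)}\quad&\rank\begin{bmatrix}E_o&0\\A_o&E_o\end{bmatrix}=h+\rank E_o;\\
\text{(II)}\quad&E_o^TR_x=R_x^TE_o\ge0,\quad S-C_o^TC_o<0,\\
&d\,E_o^TR_x\le\Je^*C_o^TC_o;\\
\text{(III)}\quad&R_z^TE_o^T=E_oR_z\ge0,\\
&\Theta(\alpha)<0,\quad\Theta(\alpha\lmax/\lmin)<0.
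\end{align*}
The gains of \cite{xi} are
\begin{equation}\label{eq:gains}
K_u=-\tfrac12B_o^TR_z^{-1},\qquad K_z=-\tfrac12\lmin^{-1}R_x^{-T}C_o^T .
\end{equation}

\begin{rem}\label{rem:alpha}
The choice $\alpha=\lmin$ gives the conditions exactly as printed in \cite[Theorems~2 and~3]{xi}. The choice $\alpha=1$ gives the conditions used in the proof there, because the off-diagonal block in \cite[Eq.~(17)]{xi} carries an extra factor $\lmin^{-1}$. We treat all $\alpha>0$ at once. Section~\ref{sec:ex} shows that the difference matters when $\lmin<1$.
\end{rem}

By \eqref{eq:loop}, the error $W=(Z-X)\Pi$ satisfies
\begin{equation}\label{eq:error}
E_o\dot W=A_oW+K_zC_oWL .
\end{equation}
The matrices $P=R_x^TE_o$ and $Q=R_z^{-T}E_o=R_z^{-T}(E_oR_z)R_z^{-1}$ are symmetric and positive semidefinite, with kernel $\ker E_o$. Hence each of $x^TPx$ and $x^TQx$ lies between two positive multiples of $\|E_ox\|^2$. Define
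\begin{align*}
V&=\alpha^{-2}\ip{W}{PW}+\ip{Z}{QZ},\\
g&=\|Z\|^2+\|WL\|^2 .
\end{align*}
Since $V$ depends only on $E_oW$ and $E_oZ$, it does not jump. Below, $c$ and $\varepsilon$ denote positive constants independent of time.

\begin{thm}\label{thm:main}
Let (I)--(III) hold for some $\alpha>0$, and use the gains \eqref{eq:gains}. Suppose that every topology is connected or that $S\le0$. Then
\begin{equation}\label{eq:diss}
\dot V+\sum\nolimits_m u_m^TMu_m\le-\varepsilon g .
\end{equation}
Moreover, \eqref{eq:loop} is regular and impulse-free, $\Je\le\alpha^{-2}\Je^*$, $W$ is bounded, and $g$ is integrable on $[0,\infty)$. If $V(t_i)\to0$ along some sequence of times, then $y_m-\bar y\to0$ for all $m$.
\end{thm}

{\it Proof}: Fix a topology. We prove \eqref{eq:diss} for any matrices $X,Z,\dot X,\dot Z$ that satisfy \eqref{eq:loop}, where $\dot W=(\dot Z-\dot X)\Pi$ and
\[
\dot V=2\alpha^{-2}\ip{W}{P\dot W}+2\ip{Z}{Q\dot Z}.
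\]
Evaluate the traces in an orthonormal eigenbasis of $L$. For a basis vector $v$ with eigenvalue $\mu\lmin$, let $\xi$ be the column vector with blocks
\[
p=R_z^{-1}Zv,\qquad q=\alpha^{-1}Wv,\qquad r=\tfrac12B_o^Tp .
\]
Note that $r=-K_uZv$ and $p^TB_oMr=2r^TMr$. By \eqref{eq:loop}--\eqref{eq:error}, the contribution of $v$ to the left side of \eqref{eq:diss} is
\begin{align*}
&p^T\Theta_{11}p-\alpha\mu\,p^TR_x^{-T}C_o^TC_oq\\
&\qquad+q^T(S-\mu C_o^TC_o)q+r^TMr\\
&\quad=\xi^T\Theta(\alpha\mu)\xi-(\mu-1)\|C_oq\|^2 .
\end{align*}
If $\mu>0$, then $1\le\mu\le\lmax/\lmin$. Since $\Theta$ is affine, $\Theta(\alpha\mu)<0$, and the contribution is negative definite in $(p,q)$. If $\mu=0$, the contribution is $q^TSq$ plus the value of the form $\Theta(\alpha)$ at $(p,0,r)$. The second term is negative definite in $p$. The first is nonpositive: either $S\le0$, or the topology is connected, in which case $\Pi v=0$ and $q=0$. Summing over $v$ gives \eqref{eq:diss}, with one $\varepsilon$ for the finitely many topologies.

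Suppose in addition that $E_oX=E_oZ=0$. Then $PW=QZ=0$, so $\dot V=0$, and \eqref{eq:diss} forces $Z=0$. Now $A_oX=E_o\dot X$, so $X=0$ by (I) and Lemma~\ref{lem:index}. This is property (c) for \eqref{eq:loop}, which is therefore regular and impulse-free.

Equivalently, the map $(X,Z)\mapsto(E_oX,E_oZ)$ is injective on the linear space of pairs for which \eqref{eq:loop} can be solved for $\dot X,\dot Z$. This space contains $(X\Pi,Z\Pi)$ whenever it contains $(X,Z)$. Since $E_oX\Pi=E_oZ\Pi-E_oW$, both $X\Pi$ and $W$ are linear functions of $(E_oW,E_oZ)$, and so
\begin{equation}\label{eq:static}
\|X\Pi\|^2+\|W\|^2\le cV .
\end{equation}

Finally, $Z(0)=0$ and (II) give
\[
\alpha^2V(0)=\ip{X(0)\Pi}{PX(0)\Pi}\le\frac{\Je^*}{d}\|C_oX(0)\Pi\|^2=\Je^* .
\]
Integrating \eqref{eq:diss} yields $\Je+\varepsilon\int_0^\infty g\,\mathrm dt\le\alpha^{-2}\Je^*$. The remaining assertions follow from \eqref{eq:static}, because $V$ is nonincreasing. $\blacksquare$

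\begin{rem}\label{rem:unobs}
If the full pair $(E,A)$ is regular and impulse-free, then so is the full closed loop. Indeed, the second paragraph of the proof gives $Z=0$ as before, and (c) for $(E,A)$ then gives $x_m=0$. Some such assumption is needed, since (I)--(III) allow the unobservable blocks of $E$ and $A$ to vanish.
\end{rem}

\section{Switching connected communication topology cases}
The first criterion follows at once.

\begin{thm}\label{thm:conn}
Let every topology be connected, and let (I)--(III) hold for some $\alpha>0$. With the gains \eqref{eq:gains}, system \eqref{eq:loop} is regular and impulse-free, $y_m-\bar y\to0$ exponentially, and $\Je\le\alpha^{-2}\Je^*$. In particular, if $\alpha\ge1$, then system \eqref{eq:agent} is limited-budget output consensualizable by protocol \eqref{eq:protocol}, with these gains and $c_o=\bar y$.
\end{thm}

{\it Proof}: Since $W\mathbf 1=0$, connectivity gives $\|WL\|\ge\lmin\|W\|$. Hence $V\le cg$, and $V$ decays exponentially by \eqref{eq:diss}. Now apply \eqref{eq:static} and Theorem~\ref{thm:main}. $\blacksquare$

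\section{Jointly connected communication topology cases}
Call a topology {\it persistent} if it is active for infinite total time. We only need the union of the persistent topologies to be connected.

This is implied by the assumption in \cite{xi}. There, time is divided into infinitely many windows. The topologies within each window have a connected union, and each activation lasts at least $T_{\mathrm d}>0$. A topology that is not persistent is then activated only finitely often, so a sufficiently late window contains only persistent ones. No bound on the window lengths is needed.

\begin{thm}\label{thm:joint}
Let the union of the persistent topologies be connected, let (I)--(III) hold for some $\alpha>0$, and let $S\le0$. Then system \eqref{eq:agent} is limited-budget output consensualizable by protocol \eqref{eq:protocol}, with $c_o=\bar y$. For $\alpha\ge1$ the gains are \eqref{eq:gains}. For $\alpha<1$ they are \eqref{eq:gains} with $K_z$ multiplied by $\alpha^2$.
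\end{thm}

The condition $S\le0$ is a hypothesis of \cite[Theorem~3]{xi}. Its further hypotheses of detectability, stabilizability and $A_oR_z+R_z^TA_o^T\le0$ are not used.

{\it Proof}: First use the gains \eqref{eq:gains}, for any $\alpha>0$. Consider all limits
\begin{equation}\label{eq:limit}
Y=\lim_{i\to\infty}E_oW(t_i),\quad\text{where } t_i\to\infty,\ g(t_i)\to0 .
\end{equation}
Such limits exist because $g$ is integrable and $W$ is bounded. Choose one of minimal rank. We claim that
\[
\mathcal T=\{t:YL(t)\ne0\}
\]
has finite measure.

Let $F$ be the orthogonal projector of $\mathbb R^N$ onto $\ker Y$, and put $\varphi=\ip{WF}{PWF}$. This function is continuous, and $\varphi(t_i)\to0$ because $YF=0$. By \eqref{eq:error},
\[
\dot\varphi=\ip{WF}{SWF}-\lmin^{-1}\ip{C_oWF}{C_oWLF}.
\]
The first term is nonpositive. Outside $\mathcal T$ one has $\operatorname{im}L\subset\ker Y$, so $FL=L=LF$ and the last inner product equals $\ip{C_oW}{C_oWL}\ge0$. Since $W$ is bounded, it follows that
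\begin{equation}\label{eq:phi}
\dot\varphi\le0\ \text{ outside }\mathcal T,\qquad
\dot\varphi\le c\sqrt g\ \text{ on }\mathcal T .
\end{equation}

Suppose that $\mathcal T$ has infinite measure. Choose $s_i$ so that $\mathcal T\cap[t_i,s_i]$ has measure one. This set contains a time $\tau_i$ with
\[
g(\tau_i)\le\delta_i:=\int_{t_i}^\infty g\,\mathrm dt\to0 .
\]
By \eqref{eq:phi} and the Cauchy--Schwarz inequality,
\[
\varphi(\tau_i)\le\varphi(t_i)+c\sqrt{\delta_i}\to0 .
\]
Along a subsequence, $L(\tau_i)$ is a fixed matrix $L'$ and $E_oW(\tau_i)$ tends to a limit $Y'$, again of the form \eqref{eq:limit}. From $\varphi(\tau_i)\to0$ we get $Y'F=0$, and from $g(\tau_i)\to0$ we get $Y'L'=0$. But $YL'\ne0$, since $\tau_i\in\mathcal T$. Thus $\ker Y'$ strictly contains $\ker Y$, contrary to minimality. This proves the claim.

Consequently $YL=0$ for every persistent topology. The sum of their Laplacians has range $\mathbf 1^\perp$, and $Y\mathbf 1=0$, so $Y=0$. Since also $Z(t_i)\to0$, we have $V(t_i)\to0$. Theorem~\ref{thm:main} now gives regularity, impulse-freeness, output consensus and $\Je\le\alpha^{-2}\Je^*$. This settles the case $\alpha\ge1$.

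If $\alpha<1$, replace $(R_x,\Je^*,\alpha)$ by $(\alpha^{-2}R_x,\alpha^{-2}\Je^*,\alpha^{-1})$. Because $\alpha^{-2}S\le S\le0$, the new matrix $\Theta(\nu)$ is at most the old $\Theta(\alpha^2\nu)$, and all hypotheses still hold. The case just settled applies, with gain $\alpha^2K_z$ and energy bound $\alpha^2\cdot\alpha^{-2}\Je^*=\Je^*$. $\blacksquare$

\section{Numerical examples}\label{sec:ex}
The following examples are not needed for the proofs. They show that the changes made for $\alpha<1$ cannot be omitted. Both use two scalar agents with $E=B=C=1$ and $M=2$, joined by a fixed edge of weight $\lambda/2$. Thus $\lmin=\lmax=\lambda$.

\begin{exm}
({\it Switching connected case}) Let $\rho>\alpha$, and take $A=1/(4\rho)$, $R_x=\rho$ and $\Je^*=\rho d$. Conditions (I) and (II) hold. By a Schur complement, $\Theta(\alpha)<0$ is equivalent to
\[
R_z/\rho+\alpha^2/\rho^2<1,
\]
so (III) holds for small $R_z>0$. For any input $U=[u_1,u_2]$,
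\[
0\le\|U\Pi+2AX\Pi\|^2=\|U\Pi\|^2+2A\frac{\mathrm d}{\mathrm dt}\|X\Pi\|^2 .
\]
If the outputs reach consensus, integration gives
\[
\Je\ge2\int_0^\infty\|U\Pi\|^2\,\mathrm dt\ge4Ad=\rho^{-2}\Je^* .
\]
Letting $\rho\downarrow\alpha$ shows that no choice of gains can lower the factor $\alpha^{-2}$ in Theorem~\ref{thm:conn}. Taking $\alpha=\lambda<\rho<1$ gives a counterexample to \cite[Theorem~2]{xi} as printed, for each $\lmin<1$. For instance, $\lambda=1/2$, $\rho=3/4$ and $R_z=1/4$ satisfy the printed conditions, yet consensus costs at least $16\Je^*/9$.
\end{exm}

\begin{exm}
({\it Jointly connected case}) Take $A=0$, $\alpha=\lambda=1/2$, $R_x=1/2$, $R_z=1/4$ and $\Je^*=d/2$. A fixed connected graph is jointly connected, and all printed hypotheses of \cite[Theorem~3]{xi} hold. The gains \eqref{eq:gains} are $K_u=K_z=-2$. They give
\[
Z(t)=(e^{-t}-e^{-2t})X(0)\Pi,\qquad \Je=2d/3>\Je^* .
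\]
The rescaled gain $K_z=-1/2$ of Theorem~\ref{thm:joint} gives $\Je=2d/9<\Je^*$.
\end{exm}

\section{Conclusions}
For finite sets of undirected topologies, both limited-budget criteria of \cite{xi} were derived from one dissipation inequality and one minimal rank argument. They hold with the original gains under the normalization used in the original proof, and as printed when $\lmin\ge1$. For $\lmin<1$, the printed conditions give the sharp energy bound $\lmin^{-2}\Je^*$ in the connected case. In the jointly connected case they meet the budget $\Je^*$ once $K_z$ is multiplied by $\lmin^2$. In that case the topology requirement was also weakened to connectivity of the union of the persistent topologies.

\end{document}
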